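# The Price of Ill-Conditioning in Tensor Discriminant Analysis with Incomplete Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Li (2024) showed that low-rank tensor linear discriminant analysis keeps its complete-data rate under random missingness, once the sample size is replaced by an effective one. Their theory assumes a well-conditioned covariance matrix. We determine how far this assumption can be relaxed. For tensors of any shape with independently missing entries, we bound the minimax excess risk from both sides in terms of the dimensions, the missing rate and the mode-wise condition numbers. For cubic tensors of order $M\ge3$, the bounds match up to constants at every sample size, outside $M$ windows of missing rates of logarithmic width. The exponent of the mode-wise condition number climbs from $0$ to $M$ in unit steps, as complete tensors, then complete slices, and finally complete fibers disappear. Without an eigenvalue bound, the required sample size is exponential in the number of missing entries per tensor. Classifiers centered at available-case means can miss the optimal rate by an arbitrarily large factor.

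**Keywords:** tensor classification; linear discriminant analysis; missing data; condition number; minimax lower bound; phase transition

## 1 Introduction

Tensor predictors are often strongly correlated along each mode, as with neighboring pixels or successive time points. Tensor linear discriminant analysis (LDA) describes this dependence by a Kronecker covariance $\Sigma=\bigotimes_{m=1}^M\Sigma_m$. The condition number of $\Sigma$ is the product of those of its factors, so it can be large even when each factor is only mildly ill-conditioned.

Chen, Han and Li (2024), henceforth CHL, developed tensor LDA for incomplete training data. For a discriminant tensor of Tucker rank $(r_1,\dots,r_M)$ and bounded class separation, they obtained the excess risk
$$\frac{\sum_m d_mr_m+\prod_m r_m}{n_0},$$
where $n_0$ is the order of the smallest number of joint observations of two entries in a fiber. They assume that the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$, and their constants depend on $C_0$ in an unspecified way. Their lower bound uses $\Sigma=I$ and tensors that are either complete or absent.

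With complete data the eigenvalue assumption can be removed, because the problem is invariant under a change of basis in each mode. Missing entries destroy this invariance. In this paper we quantify what is lost.

### 1.1 Our Contribution

*Lower bounds.* We show that the rate of CHL cannot be extended to ill-conditioned covariances by any classifier, and we identify the rate that replaces it. As an example, take $p\times p\times p$ tensors of fixed rank, mode-wise condition numbers at most $\kappa$ with $\kappa\ge p$, and missing rate of order $q$. The minimax excess risk is then of order $1\wedge(\text{cost}/n)$, as follows. Here $\ll$ hides a logarithmic factor.

| Missing rate | Largest units that remain complete | Cost |
|---|---|---|
| $q\le p^{-3}$ | tensors | $p$ |
| $p^{-3}\ll q\le p^{-2}$ | slices | $p+qp^2\kappa$ |
| $p^{-2}\ll q\le p^{-1}$ | fibers | $p+qp\kappa^2$ |
| $p^{-1}\ll q$ | entries | $p+q^2p\kappa^3$ |

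In all four regimes $n_0\asymp n$, so the effective sample size detects none of these transitions.

*Matching methodology.* We attain these rates with unknown means and covariances, and with no signal-gap assumption. The classifier replaces available-case means by generalized least squares. We prove that the available-case means must be replaced.

### 1.2 Related Work

Effective sample sizes based on joint observation counts go back to Cai and Zhang (2016) for covariance estimation and Cai and Zhang (2019) for sparse LDA. The latter also assume bounded eigenvalues. For complete tensor normal data, Franks et al. (2026) and He and Cheng (2026) give covariance guarantees that are free of condition numbers.

Bhattacharyya et al. (2025) observed that nearly singular covariances obstruct learning a Gaussian vector from censored data. The exponential lower bounds of Caramanis, Kalavasis and Kouridakis (2026) arise from contamination that is not missing at random. The clustering thresholds of Even (2026) concern isotropic noise. To our knowledge, the dependence of the minimax classification risk on the conditioning has not been determined before.

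Several of our tools have precedents. Links between random masking or projection and ridge regularization appear in Ayme et al. (2023) and Dereziński et al. (2020). Lemma 4 combines the repeated unbiased corrections of Gross (2011) with the concavity and differential-inequality argument that Chen, Epperly, Tropp and Webber (2025) use for randomly pivoted Cholesky. Our pilot estimator applies median-of-means with a VC bound, as in Depersin (2024), to weighted moments as in Lounici (2014). Our reduction from classification to estimation follows the idea of Cai and Zhang (2019).

### 1.3 Organization

Section 2 sets up the problem and Section 3 defines the classifier. Section 4 states the upper and lower bounds. Section 5 applies them to other parameter spaces and to the classifier of CHL, and Section 6 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Tensor Classification

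### 2.1 Preliminaries on Tensor Statistics

Let $M\ge1$ and $d_m\ge2$. We identify $\mathbb R^{d_1\times\cdots\times d_M}$ with $\mathbb R^d$, where $d=\prod_m d_m$, and write $\|\cdot\|$ for the Euclidean norm. A Kronecker product of matrices acts mode by mode and does not increase Tucker rank.

For $A\subseteq[M]$ put $d_A=\prod_{m\in A}d_m$, with $d_\emptyset=1$. The subscript $-m$ stands for $[M]\setminus\{m\}$. An *$A$-slab* is obtained by fixing all indices outside $A$. Thus $\emptyset$-slabs are entries and $\{m\}$-slabs are mode-$m$ fibers.

Let $\|\xi\|_{\rm inj}$ be the maximum of $\langle\xi,v_1\otimes\cdots\otimes v_M\rangle$ over unit vectors $v_m$. If $V$ has Tucker rank at most $(s_1,\dots,s_M)$, expanding its core gives
$$|\langle \xi,V\rangle|\le (s_1\cdots s_M)^{1/2}\|V\|\,\|\xi\|_{\rm inj}.\tag{1}$$

For $H\succeq0$ and a set $S$ of coordinates, the shorted operator $H_{[S]}$ (Anderson, 1971) is defined by
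$$x^\top H_{[S]}x=\min\{y^\top Hy:\ y_S=x_S\}.\tag{2}$$
By (2), $H_{[S]}\preceq H$ and $(H_{[S]})_{[S']}=H_{[S\cap S']}$. Also, $H_{[S]}$ is increasing in $S$, and it is increasing, positively homogeneous and concave in $H$.

If $\Omega=\Sigma^{-1}$, then $\Omega_{[S]}$ is $(\Sigma_{SS})^{-1}$ padded with zeros. The matrix $\Sigma^{1/2}\Omega_{[S]}\Sigma^{1/2}$ is the orthogonal projector onto $\Sigma^{1/2}\mathbb R^S$.

A random set $S$ has *intensity* $q$ if it contains each coordinate independently with probability $e^{-q}$. Intensities add when independent sets are intersected. Write $\mathcal T_qH=\mathbb E H_{[S]}$. By concavity,
$$\mathcal T_{q+q'}H\preceq \mathcal T_{q'}\mathcal T_qH.\tag{3}$$

### 2.2 Classification with Randomly Missing Data

Two equally likely classes have laws $\mathcal N(\mathcal M_k,\Sigma)$, $k=1,2$, where $\Sigma=\bigotimes_m\Sigma_m\succ0$. Put
$$\Omega=\Sigma^{-1},\qquad \mathcal D=\mathcal M_2-\mathcal M_1,\qquad \mathcal B=\Omega\mathcal D,\qquad \Delta^2=\langle\mathcal B,\mathcal D\rangle.$$
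There are $n$ training tensors from each class. Each is observed on its own independent set of known intensity $q\in(0,2]$, so the missing rate is $1-e^{-q}\asymp q$. As in CHL, the test tensor $\mathcal Z$ is complete.

Given $\kappa_1,\dots,\kappa_M\ge1$, let $\Theta$ be the set of $\theta=(\mathcal M_1,\mathcal M_2,\Sigma)$ such that:

- each $\Sigma_m$ has condition number at most $\kappa_m$;
- $\mathcal B$, equivalently $\mathcal D$, has Tucker rank at most $(r_1,\dots,r_M)$;
- $1\le\Delta\le2$.

Write $\kappa_A=\prod_{m\in A}\kappa_m$ and $\kappa_*=\kappa_{[M]}$. Let $\mathcal E_\theta(\delta)$ be the misclassification rate of $\delta$ minus the Bayes rate. We study
$$\mathcal R_n=\inf_{\hat\delta}\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal E_\theta(\hat\delta),$$
where the infimum is over all classifiers, linear or not.

All constants, including those in $\lesssim$ and $\asymp$, depend only on $M$ and the ranks. They do not depend on $n$, $q$, $d_m$ or $\kappa_m$.

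## 3 Tensor LDA with Ill-Conditioned Covariances

Discard at most three tensors per class so that $4$ divides $n$, and split each class into two halves. In each half of class 1, pair the tensors and divide their differences by $\sqrt2$. Each half then gives $n/4$ independent $\mathcal N(0,\Sigma)$ tensors, observed with intensity $2q$. If a step below is undefined, the classifier is arbitrary.

### 3.1 Pilot Covariance Matrices

Fix $m$. Let $x$ be the first mode-$m$ fiber of a first-half difference, let $S_j$ be its observation indicators, and put $\pi=e^{-2q}$. If $e^{2qd_m}\le1+q\kappa_m^2$, set
$$Y=\pi^{-d_m}\,\mathbf 1\{x\text{ is complete}\}\,xx^\top .$$
Otherwise set $Y_{jj}=S_jx_j^2/\pi$, and $Y_{jl}=S_jS_lx_jx_l/\pi^2$ for $j\ne l$.

Average these matrices over disjoint blocks of size $b_m=\lceil C\min\{1+q\kappa_m^2,e^{2qd_m}\}\rceil$, with $C$ large. Call $H\succ0$ *admissible* if, for every $u$, more than half of the block averages $\bar Y$ satisfy
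$$|u^\top(\bar Y-H)u|\le \tfrac14u^\top Hu.$$
This condition is semialgebraic, so an admissible $\check\Sigma_m$ can be selected measurably. Set
$$\tilde\Sigma_m=\check\Sigma_m/(\check\Sigma_{m,11})^{1-1/M},\qquad \tilde\Sigma=\bigotimes_m\tilde\Sigma_m,\qquad\tilde\Omega=\tilde\Sigma^{-1}.$$

### 3.2 Generalized Least Squares Means

Let $\mathcal X_i$ be the second-half tensors of class $k$, observed on the sets $S_i$. Define
$$\hat{\mathcal M}_k=\Big(\sum_i\tilde\Omega_{[S_i]}\Big)^{-1}\sum_i\tilde\Omega_{[S_i]}\mathcal X_i.$$
Let $\hat{\mathcal D}$ minimize $\|\tilde\Sigma^{-1/2}(\hat{\mathcal M}_2-\hat{\mathcal M}_1-V)\|$ over $V$ of Tucker rank at most $(r_1,\dots,r_M)$.

### 3.3 Refined Discriminant Tensor

Fix $m$. Let $x_{it}$, $t\in[d_{-m}]$, be the mode-$m$ fibers of the $i$th second-half difference, observed on $S_{it}$. Put
$$y_{it}=(\tilde\Sigma_{-m,tt})^{-1/2}\tilde\Sigma_m^{-1/2}x_{it},\qquad P_{it}=\tilde\Sigma_m^{1/2}(\tilde\Sigma_m^{-1})_{[S_{it}]}\tilde\Sigma_m^{1/2}.$$
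The vector $P_{it}y_{it}$ depends only on observed entries. Let $\bar P$ be the expectation of $P_{it}$ over the mask.

Regard $\mathcal K_t=\sum_iP_{it}\otimes P_{it}$ as the map $H\mapsto\sum_iP_{it}HP_{it}$. Let $\mathcal G_t$ be the event $\mathcal K_t\succeq\frac n8\bar P\otimes\bar P$, and define
$$\hat\Upsilon_m=\frac1{d_{-m}}\sum_t\mathbf 1_{\mathcal G_t}\,\mathcal K_t^{-1}\Big(\sum_iP_{it}y_{it}y_{it}^\top P_{it}\Big).$$

Fix a smooth, compactly supported $f$ with $f(x)=1/x$ on $[4^{-M},4^M]$, and set
$$\hat{\mathcal B}=\tilde\Sigma^{-1/2}\Big(\bigotimes_m f(\hat\Upsilon_m)\Big)\tilde\Sigma^{-1/2}\hat{\mathcal D}.$$
The classifier $\hat\delta$ assigns $\mathcal Z$ to class 2 when $\langle\mathcal Z-(\hat{\mathcal M}_1+\hat{\mathcal M}_2)/2,\hat{\mathcal B}\rangle\ge0$.

## 4 Theoretical Results under Ill-Conditioning

Define
$$F(q)=\min_{A\subseteq[M]}\kappa_{A^c}(e^{qd_A}-1),\qquad \Gamma_m(q)=\min_{A\ni m}\,qd_A\{\kappa_{A^c}+F(q)\},$$
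$$F_m(q)=\min\{\kappa_m(e^q-1),\,e^{qd_m}-1\},\qquad \Lambda_m(q)=\frac{d_m}{d_{-m}}F_m(q)\{1+qF_m(q)\},$$
$$\Psi(q)=\max_m\{d_m+\Gamma_m(q)+\Lambda_m(q)\},\qquad n_\star=\max_m d_m\min\{1+q\kappa_m^2,\,e^{4qd_m}\}.$$
We call the missingness *dense* if $q\min_md_m\ge C_1\log(d\kappa_*)$, for a sufficiently large constant $C_1$.

**Remark 1.** The set $A$ in $F$ corresponds to discarding every incomplete $A$-slab. This restores invariance in the modes of $A$, but keeps only a fraction $e^{-qd_A}$ of the data. The factor $qd_A$ in $\Gamma_m$ appears because a slab loses only as many directions as it has missing entries. The term $\Lambda_m$ is the cost of not knowing $\Sigma_m$.

**Theorem 1 (Upper bound of misclassification rate).** *If $n\ge Cn_\star$ for a large constant $C$, the classifier of Section 3 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal E_\theta(\hat\delta)\lesssim\frac{\Psi(2q)}n.$$

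**Theorem 2 (Lower bound of misclassification rate).** *Let $q_0=2^{-M-4}q$ and $L=\log(e\kappa_*)$. The following hold for every $m$.*

*(i) For all $n\ge1$,*
$$\mathcal R_n\gtrsim1\wedge\frac1n\Big\{d_m+\Big(1+\frac{d_m}{\kappa_m}\Big)F(q_0)+\frac{\Gamma_m(q_0)}L\Big\}.$$
*Under dense missingness, also $\mathcal R_n\gtrsim1\wedge\frac{d_m}n(1+q\kappa_{-m}+q^2\kappa_*)$. Both bounds hold even if $\Sigma$ is known.*

*(ii) For $n\ge n_\star$, we have $\mathcal R_n\gtrsim1\wedge\frac{\Lambda_m(q_0)}{nL}$. Under dense missingness, also $\mathcal R_n\gtrsim1\wedge\frac{d_m}{nd_{-m}}(q\kappa_m+q^3\kappa_m^2)$.*

For every shape, all condition numbers and $n\ge Cn_\star$, the two theorems give
$$1\wedge\frac{\Psi(q_0)}{nL}\lesssim\mathcal R_n\lesssim1\wedge\frac{\Psi(2q)}n.\tag{4}$$
In the next two settings they match up to constants.

**Corollary 1 (Dense missingness, any shape).** *Under dense missingness and for $n\ge Cn_\star$,*
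$$\mathcal R_n\asymp1\wedge\max_m\frac{d_m}n\Big(1+q\kappa_{-m}+q^2\kappa_*+\frac{q\kappa_m+q^3\kappa_m^2}{d_{-m}}\Big).$$

**Corollary 2 (Phase transitions).** *Let $M\ge3$, $d_m=p$ and $\kappa_m=\kappa$. For every $n\ge1$,*
$$\mathcal R_n\asymp1\wedge\frac{p(1+\gamma)}n,$$
*where, for a large constant $C$,*
$$\gamma=\begin{cases}0,& q\le p^{-M},\\ q\,\kappa^{M-a}(p\wedge\kappa)^{a-1},& C\log(e\kappa)\,p^{-a-1}\le q\le p^{-a},\quad a=1,\dots,M-1,\\ q\,\kappa^{M-1}(1+q\kappa),& q\ge C\log(p\kappa)/p.\end{cases}$$

**Remark 2.** Take $M=3$ and $\kappa=p^2$. The sample size needed for a small constant excess risk is of order $p$ when $q\le p^{-3}$. Up to logarithms, it jumps from $p^2$ to $p^3$ near $q=p^{-2}$, and from $p^4$ to $p^5$ near $q=p^{-1}$. At a constant missing rate it is of order $p^7$.

## 5 Extensions

We first make the dependence on $C_0$ explicit in the parameter space of CHL.

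**Corollary 3.** *Let $M\ge2$ and $d_m=p$. Replace the constraints on the $\Sigma_m$ by $C_0^{-1}I\preceq\Sigma\preceq C_0I$. If $qp\ge C\log(pC_0)$ and $n\ge Cp(1+qC_0^4)$, then, with constants free of $C_0$,*
$$\mathcal R_n\asymp\frac pn\Big(1+qC_0^2+\frac{q^3C_0^4}{p^{M-1}}\Big).$$

In this regime, the rate $p/n$ of CHL therefore holds if and only if $qC_0^2=O(1)$. Next we remove the eigenvalue assumption altogether.

**Corollary 4.** *Let $M\ge2$ and $d_m=p$, and allow all positive definite $\Sigma_m$. For every $n\ge1$,*
$$1\wedge\frac{p+e^{q_0d}}n\lesssim\mathcal R_n\lesssim1\wedge\frac{p+e^{5qd}}n.$$

A polynomial sample size thus suffices exactly when each tensor misses $O(\log d)$ entries on average. It does not suffice when a tensor misses $\log^2d$ of its $d$ entries.

Finally, the rule of CHL is centered at the midpoint of the available-case means, which average the observed values of each entry.

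**Proposition 1.** *Fix $q$ and all $d_m$ and $\kappa_m$. There is $\theta\in\Theta$ at which every sequence of linear rules centered at this midpoint satisfies*
$$\liminf_{n\to\infty}n\,\mathbb E_\theta\mathcal E_\theta\gtrsim q\kappa_*,$$
*however the discriminant tensor is estimated.*

In regime $a$ of Corollary 2, with $\kappa\ge p$ and $\gamma\ge1$, such rules lose a factor of order at least $(\kappa/p)^a$.

## 6 Conclusion

With incomplete tensors, the minimax risk depends on the conditioning through the sub-tensors that remain complete. Pairwise observation counts do not capture this dependence.

Our results have three limitations. Outside the regimes where the bounds match, (4) leaves a factor $L$ and a constant rescaling of $q$, and it assumes $n\ge Cn_\star$. The order, the ranks and the class separation are bounded. The classifier establishes statistical attainability, and we do not claim that it runs in polynomial time.

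## Appendix A. Proofs of the Main Results

We use three published results.

**(T1)** (Tropp, 2012.) Let $Y_1,\dots,Y_N$ be i.i.d. $D\times D$ matrices with $0\preceq Y_i\preceq R\,\mathbb EY_1$ and $\mathbb EY_1\succ0$. Then $\sum_iY_i\succeq\frac N2\mathbb EY_1$ except with probability $De^{-N/(8R)}$.

**(T2)** (Davidson and Szarek, 2001.) For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

**(T3)** (Warren, 1968; Devroye et al., 1996, Theorem 12.5.) Any $s\ge D$ quadratic polynomials in $D$ variables have at most $(Cs/D)^D$ sign patterns. If a class of events has at most $\mathfrak s$ traces on any $K$ points, then its empirical frequencies in $K$ i.i.d. trials are uniformly within $1/4$ of its probabilities, except with probability $8\mathfrak s e^{-K/512}$.

### A.1 Proof of Theorem 1

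Since $\mathcal E_\theta\le1$, we may assume $n\ge\Psi(2q)$. We have $\Gamma_m\ge F/2$, because for each $A$ either $qd_A\ge1$ or $qd_A\ge(e^{qd_A}-1)/2$. Hence
$$d\le n^M,\qquad 1+F(2q)\le3n.\tag{5}$$

Suppose that $1\le b\lesssim\min\{1+q\kappa_m^2,e^{4qd_m}\}$, and let $c,C'$ be given constants. If $C$ in $n\ge Cn_\star$ is large enough, then
$$e^{C'd_m-cn/b}\le e^{-8d_m}e^{-cn/(2b)}\lesssim e^{-8d_m}\,b/n\lesssim1/n.\tag{6}$$
Scale the factors so that $\Sigma_{m,11}$ is the same for all $m$.

**Step I. The pilot.** Let $\Sigma^\circ=\Sigma_{m,11}^{M-1}\Sigma_m$ be the covariance of $x$. Both versions of $Y$ have mean $\Sigma^\circ$. For the first version,
$$\mathbb E(u^\top Yu)^2=3e^{2qd_m}(u^\top\Sigma^\circ u)^2.$$
For the second, put $\zeta_j=S_j/\pi-1$. These variables are independent and centered, with variance $e^{2q}-1\lesssim q$, and
$$u^\top Yu=(u^\top x)^2+2(u^\top x)\sum_j\zeta_ju_jx_j+\sum_{j\ne l}\zeta_j\zeta_lu_ju_lx_jx_l-\sum_j\zeta_ju_j^2x_j^2.$$
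Each of the last three terms has second moment at most
$$Cq\lambda_{\max}(\Sigma^\circ)^2\|u\|^4\le Cq\kappa_m^2(u^\top\Sigma^\circ u)^2.$$
By Chebyshev's inequality and the choice of $b_m$, the event $|u^\top(\bar Y-\Sigma^\circ)u|>\frac14u^\top\Sigma^\circ u$ has probability at most $1/8$.

On the $K=\lfloor n/(4b_m)\rfloor$ blocks, these events are determined by the signs of $2K$ quadratics in $u$. By (T3) and (6), $\Sigma^\circ$ is admissible except with probability
$$8(CK/d_m)^{d_m}e^{-K/512}\le e^{C'd_m-K/1024}\lesssim1/n.$$
For each $u$, two admissible matrices have a good block in common. Their quadratic forms therefore differ by a factor of at most $5/3$. After normalization,
$$\tfrac14\Sigma_m\preceq\tilde\Sigma_m\preceq4\Sigma_m\quad\text{for all }m,\tag{7}$$
with probability $1-O(1/n)$. From now on we condition on a pilot satisfying (7).

**Step II. The means.** By Lemma 2 and (5), both classes satisfy $\sum_i\Omega_{[S_i]}\succeq\frac n8\mathcal T_{2q}\Omega$ on an event $\mathcal G$ of probability at least $1-2n^Me^{-c\sqrt n}=1-O(1/n)$. This event depends only on the masks.

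Given the masks, $\xi_k=\Sigma^{-1/2}(\hat{\mathcal M}_k-\mathcal M_k)$ is centered Gaussian. The identity $\tilde\Omega_{[S]}\tilde\Sigma\tilde\Omega_{[S]}=\tilde\Omega_{[S]}$ and (7) give
$$\operatorname{Cov}(\hat{\mathcal M}_k\mid\text{masks})\preceq4^M\Big(\sum_i\tilde\Omega_{[S_i]}\Big)^{-1}\preceq16^M\Big(\sum_i\Omega_{[S_i]}\Big)^{-1}.$$
On $\mathcal G$, the conditional covariance of $\xi_k$ is therefore at most $CW_{2q}/n$, with $W_{2q}$ as in Lemma 1.

For each $m$, let $A\ni m$ attain $\Gamma_m(2q)$. Let $Q'$ be the partial trace, over the modes in $A\setminus\{m\}$, of the matrix $Q_A$ from Lemma 1(ii). For unit vectors $v_l$, the quadratic form of $Q_A$ at $\bigotimes_{l\in A}v_l$ is at most $v_m^\top Q'v_m$. So Lemma 3 applies with
$$H_m=\tfrac Cn\big[I+\{\kappa_{A^c}+F(2q)\}Q'\big],\qquad \operatorname{tr}H_m\lesssim\frac{d_m+\Gamma_m(2q)}n.$$
It yields
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\xi_k\|_{\rm inj}^2\big]\lesssim\Psi(2q)/n.\tag{8}$$

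The definition of $\hat{\mathcal D}$ implies
$$\|\tilde\Sigma^{-1/2}(\hat{\mathcal D}-\mathcal D)\|^2\le2\big\langle\Sigma^{1/2}\tilde\Omega(\hat{\mathcal D}-\mathcal D),\,\xi_2-\xi_1\big\rangle.$$
The first argument of this inner product has Tucker rank at most $(2r_1,\dots,2r_M)$. By (1) and (7),
$$\|\tilde\Sigma^{-1/2}(\hat{\mathcal D}-\mathcal D)\|\lesssim\|\xi_1\|_{\rm inj}+\|\xi_2\|_{\rm inj}.\tag{9}$$

**Step III. The covariances.** Put $\Upsilon_m=\tilde\Sigma_m^{-1/2}\Sigma_m\tilde\Sigma_m^{-1/2}$, whose spectrum lies in $[1/4,4]$. Then $\mathbb E\,y_{it}y_{it'}^\top=\rho_{tt'}\Upsilon_m$, where $|\rho_{tt'}|\le4^{M-1}$ and $\rho_{tt}\ge4^{1-M}$. Let $\alpha_m$ be the average of the $\rho_{tt}$.

Lemma 1(i) for order one, together with (7), gives $\bar P\succeq I/w$ for $w=16\{1+F_m(2q)\}$. Since $\operatorname{tr}(I-\bar P)\le2qd_m$, we also have
$$\operatorname{tr}\bar P^{-1}=d_m+\operatorname{tr}\{\bar P^{-1}(I-\bar P)\}\le d_m(1+2qw).\tag{10}$$

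We next use a matrix form of the inequality of Harris (1960). Reveal the observation indicators of one fiber in turn. Its projector $P$ is increasing in each indicator, so the martingale differences are $(S_j-\pi)D_j$ with predictable $D_j\succeq0$. By orthogonality,
$$\mathbb E[P\otimes P]=\bar P\otimes\bar P+\pi(1-\pi)\sum_j\mathbb E[D_j\otimes D_j]\succeq\bar P\otimes\bar P\succeq w^{-2}I.$$
Thus (T1) and (6) give $\mathbb P(\mathcal G_t^c)\le d_m^2e^{-n/(32w^2)}\lesssim1/n$.

Given the masks, $\hat\Upsilon_m$ has mean $d_{-m}^{-1}\sum_t\mathbf 1_{\mathcal G_t}\rho_{tt}\Upsilon_m$. Its squared operator-norm distance from $\alpha_m\Upsilon_m$ therefore has expectation $O(1/n)$.

To bound the variance, take a symmetric $H$ and write
$$\langle H,\hat\Upsilon_m\rangle=\frac1{d_{-m}}\sum_{i,t}y_{it}^\top G_{it}y_{it},\qquad G_{it}=\mathbf 1_{\mathcal G_t}P_{it}\mathcal K_t^{-1}(H)P_{it}.$$
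The conditional variance is
$$\frac2{d_{-m}^2}\sum_i\sum_{t,t'}\rho_{tt'}^2\operatorname{tr}(G_{it}\Upsilon_mG_{it'}\Upsilon_m).$$
For $t\ne t'$, the matrices $G_{it}$ and $G_{it'}$ are independent. Since $\sum_iG_{it}=\mathbf 1_{\mathcal G_t}H$, exchangeability in $i$ gives $\mathbb EG_{it}=4\,\mathbb P(\mathcal G_t)H/n$. For $t=t'$ we use
$$\sum_i\|G_{it}\|_F^2=\mathbf 1_{\mathcal G_t}\langle H,\mathcal K_t^{-1}H\rangle\le\tfrac8n\|\bar P^{-1/2}H\bar P^{-1/2}\|_F^2.$$
The expected conditional variance is thus at most
$$\frac Cn\Big(\|H\|_F^2+\frac{\|\bar P^{-1/2}H\bar P^{-1/2}\|_F^2}{d_{-m}}\Big).$$
Take $H=(e_jv^\top+ve_j^\top)/2$ for a unit vector $v$, and sum over $j$. With (10), this gives
$$\mathbb E(\hat\Upsilon_m-\alpha_m\Upsilon_m)^2\preceq\frac Cn\Big(d_m+\frac{w\operatorname{tr}\bar P^{-1}}{d_{-m}}\Big)I\preceq\frac{C\Psi(2q)}nI.\tag{11}$$

For symmetric matrices $\hat U$ and $U$, Duhamel's formula reads
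$$e^{\mathrm is\hat U}-e^{\mathrm isU}=\mathrm i\int_0^se^{\mathrm i(s-\tau)\hat U}(\hat U-U)e^{\mathrm i\tau U}\,d\tau.$$
Apply it to a unit vector $v$, with $\hat U=\hat\Upsilon_m$ and $U=\alpha_m\Upsilon_m$. The first factor is unitary and $e^{\mathrm i\tau U}v$ is deterministic. By (11), the resulting vector has $L^2$ norm at most $C|s|\sqrt{\Psi(2q)/n}$. Integrating against the rapidly decaying Fourier transform of $f$ gives
$$\mathbb E\{f(\hat\Upsilon_m)-(\alpha_m\Upsilon_m)^{-1}\}^2\preceq\frac{C\Psi(2q)}nI.$$

The matrices $f(\hat\Upsilon_m)$ are uniformly bounded. In the product acting on the deterministic tensor $\tilde\Sigma^{-1/2}\mathcal D$, replace them by their targets one mode at a time. Together with (8) and (9), and with $\alpha=\prod_m\alpha_m\asymp1$, this yields
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Sigma^{1/2}(\alpha\hat{\mathcal B}-\mathcal B)\|^2\big]\lesssim\Psi(2q)/n.\tag{12}$$

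**Step IV. The excess risk.** Put $\beta=\Sigma^{1/2}\mathcal B$ and $\hat\beta=\alpha\Sigma^{1/2}\hat{\mathcal B}$, so that $\|\beta\|=\Delta$. If $\hat\beta\ne0$, set
$$s=\frac{\langle\beta,\hat\beta\rangle}{\|\hat\beta\|},\qquad a=\frac{\langle\xi_1+\xi_2,\hat\beta\rangle}{2\|\hat\beta\|}.$$
With $\Phi$ the standard normal distribution function,
$$\mathcal E_\theta(\hat\delta)=\tfrac12\Phi(-s/2-a)+\tfrac12\Phi(-s/2+a)-\Phi(-\Delta/2)\lesssim(\Delta-s)+a^2.\tag{13}$$
Here
$$\Delta-s=\frac\Delta2\Big\|\frac{\hat\beta}{\|\hat\beta\|}-\frac\beta\Delta\Big\|^2\le2\|\hat\beta-\beta\|^2.$$
Since $\hat\beta$ has Tucker rank at most $(r_1,\dots,r_M)$, (1) gives $|a|\lesssim\|\xi_1\|_{\rm inj}+\|\xi_2\|_{\rm inj}$. If $\hat\beta=0$, then $\mathcal E_\theta\le1\le\|\hat\beta-\beta\|^2$. The theorem follows from (8) and (12), because the excluded events have probability $O(1/n)$. ∎

### A.2 Proof of Theorem 2

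**Part (i).** Take $\Sigma$, $k$ and $\lambda$ from Lemma 5. Let $v_0,\dots,v_{d_m-1}$ be an orthonormal eigenbasis of $\Sigma_m$, with eigenvalues $\sigma_j=1$ for $j<k$ and $\sigma_j=\kappa_m$ otherwise. Let $u$ be the constant unit tensor on the other modes, so that $\Sigma_{-m}u=u$.

For $h\perp v_0$ with $\|h\|\le1/2$, set
$$\mathcal M_2=-\mathcal M_1=\tfrac12\Sigma^{1/2}\{(v_0+h)\otimes u\}.$$
These parameters have rank one and $\Delta^2=1+\|h\|^2$, so they lie in $\Theta$. After whitening, the test problem is of type (a) in Lemma 6.

We have $\mathcal T_q\Omega\preceq\Omega$ and $\mathcal T_q\Omega\preceq I/\lambda$. If $h-h'=\eta v_j$, the Kullback–Leibler divergence between the training laws is therefore
$$\tfrac14n\eta^2\sigma_j\,\big\langle v_j\otimes u,(\mathcal T_q\Omega)(v_j\otimes u)\big\rangle\le n\eta^2\min\{1,\sigma_j/\lambda\}.$$
Since $k\ge2$, Lemma 6 gives
$$\mathcal R_n\gtrsim1\wedge\frac1n\sum_{j=1}^{d_m-1}\max\Big\{1,\frac\lambda{\sigma_j}\Big\}\gtrsim1\wedge\frac{d_m+\lambda(k+d_m/\kappa_m)}n.$$
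The two cases of Lemma 5 give the two claims, since $F$ and $\Gamma_m$ are increasing in $q$.

**Part (ii).** Suppose $\kappa_m\ge3$. Apply Lemma 5 with order one, dimension $d_m$, condition bound $\kappa_m/3$ and intensity $q/2$. It gives a matrix $\Sigma^\circ$ and numbers $k\ge2$ and $\lambda$ with
$$\lambda\asymp F_m(q/32),\qquad k\gtrsim qd_m/L.$$
Under dense missingness it also gives a choice with $\lambda\asymp q\kappa_m$ and $k\asymp qd_m$.

If $\kappa_m<3$ or $\lambda<1$, the claimed bound is $O(d_m/n)$ and follows from (i). So assume $\lambda\ge1$. For both choices $\lambda^2\lesssim n_\star\le n$, where in the dense case we use $\kappa_m\le e^{qd_m}$.

Let $v_j$ be an eigenbasis of $\Sigma^\circ$, ordered as before. For $h\perp v_0$ with $\|h\|\le1/2$, put
$$\Upsilon_h=I-v_0h^\top-hv_0^\top,\qquad\Sigma_m=(\Sigma^\circ)^{1/2}\Upsilon_h(\Sigma^\circ)^{1/2},\qquad\Sigma_l=I\quad(l\ne m).$$
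Let $\mathcal M_2=-\mathcal M_1$ equal $\frac12(\Sigma^\circ)^{1/2}v_0$ on the first mode-$m$ fiber and zero elsewhere. The spectrum of $\Upsilon_h$ lies in $[1/2,3/2]$, and $\Delta^2=(1-\|h\|^2)^{-1}$. So these parameters lie in $\Theta$.

The remaining fibers of the test tensor carry information about $h$. They are independent of the label and of the first fiber, so we count them as additional complete training data. After multiplication by $(\Sigma^\circ)^{-1/2}$, classifying the first fiber is a problem of type (b) in Lemma 6.

Let $P_S$ be the projector onto $(\Sigma^\circ)^{1/2}\mathbb R^S$. Observing a fiber on $S$ is equivalent to observing $P_S$ applied to the whitened fiber. If $h-h'=\eta v_j$, this fiber contributes a divergence of at most
$$C\|P_S(\Upsilon_h-\Upsilon_{h'})P_S\|_F^2\lesssim\eta^2\|P_Sv_0\|^2\|P_Sv_j\|^2.$$
Write $S=S'\cap S''$, with independent sets of intensity $q/2$. By monotonicity,
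$$\mathbb E\big[\|P_Sv_0\|^2\|P_Sv_j\|^2\big]\le\mathbb E\|P_{S'}v_0\|^2\;\mathbb E\|P_{S''}v_j\|^2\le\iota_j,$$
where $\iota_j=\lambda^{-2}$ for $j<k$ and $\iota_j=\lambda^{-1}$ otherwise.

The total divergence, including the test fibers, is at most $Cd_{-m}\eta^2(n\iota_j+1)\lesssim nd_{-m}\iota_j\eta^2$. Lemma 6 gives
$$\mathcal R_n\gtrsim1\wedge\frac{d_m\lambda+k\lambda^2}{nd_{-m}},$$
which proves both claims. ∎

### A.3 Proofs of the Corollaries and Proposition 1

**Corollary 1.** Taking $A=\emptyset$ gives $F(2q)\lesssim q\kappa_*$, and likewise $F_m(2q)\lesssim q\kappa_m$. Take $A=\{m\}$ in $\Gamma_m$ and apply Theorem 1. The dense bounds of Theorem 2 match the result. ∎

**Corollary 2.** In the dense case, both $n_\star$ and $\Lambda_m(2q)$ are $O(p+pq\kappa^{M-1})$, since $M\ge3$. The bound on $\Gamma_m$ just given and Theorem 2(i) yield the rate.

In the other cases $qp\le1$, so $n_\star$ and $\Lambda_m(2q)$ are $O(p)$. If $b\ge1$ and $qp^b\le1$, a set $A$ of size $b$ gives $F(2q)\lesssim\kappa^{M-b}$ and $\Gamma_m(2q)\lesssim qp^b\kappa^{M-b}$. The upper bounds follow by taking $b=M$ in the first case and $b\in\{1,a\}$ in the second. In all three cases the upper bound is trivial when $n<Cn_\star$.

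In the first case the lower bound is the term $d_m$ in Theorem 2(i). In the second case, we claim that
$$F(q_0)\ge q_0\kappa^{M-a}(p\wedge\kappa)^a.$$
Indeed, a set of size $b\le a$ contributes at least $q_0p^b\kappa^{M-b}$. A larger set contributes at least $e^{q_0p^{a+1}}-1\ge\kappa^M$ when $C$ is large. Now apply Theorem 2(i) and $(1+p/\kappa)(p\wedge\kappa)\ge p$. ∎

**Corollary 3.** Run the pilot with each $\kappa_m$ replaced by $C_0^2$. The rest of the classifier does not use the $\kappa_m$. Steps II–IV therefore apply with the true condition numbers, whose product is at most $C_0^2$. The estimates in the proof of Corollary 1 give the upper bound.

For the lower bound take $(\kappa_1,\dots,\kappa_M)=(C_0^2,1,\dots,1)$. Use Theorem 2(i) with $m=2$ and Theorem 2(ii) with $m=1$. The covariances in these two families have spectra in $[1,C_0^2]$ and $[1/2,C_0^2/2]$, respectively. Rescaling the data moves each interval to $[C_0^{-1},C_0]$. ∎

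**Corollary 4.** For large $\kappa_m$ we have $F(q_0)=e^{q_0d}-1$, which gives the lower bound. The classifier is the same for all sufficiently large $\kappa_m$. Taking $A=[M]$ gives
$$n_\star+\Psi(2q)\lesssim pe^{4qp}+qd\,e^{2qd}\lesssim p+e^{5qd}.$$
The last step uses that either $qp\le1$ or $p\le qd$. Theorem 1 gives the upper bound. ∎

**Proposition 1.** Let $u_l$ be the constant unit vector in mode $l$. Take $\Sigma_l=u_lu_l^\top+\kappa_l(I-u_lu_l^\top)$ and $\mathcal D=\mathcal B=u=\bigotimes_lu_l$. Then $\Delta=1$, and every diagonal entry of $\Sigma$ is at least $2^{-M}\kappa_*$.

The equality in (13) holds with the available-case means in place of the $\hat{\mathcal M}_k$. Since $s\le\Delta$, it gives $\mathcal E_\theta\ge c(1\wedge a^2)$.

Consider a subsequence along which $n\,\mathbb E\mathcal E_\theta$ is bounded. Along it, $\hat\beta\ne0$ with probability tending to one, and $a\to0$ in probability. By (13), $s\to\Delta$, so $\hat\beta/\|\hat\beta\|\to u$.

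Each available-case mean is asymptotically normal with covariance $\{\Sigma+(e^q-1)\operatorname{diag}\Sigma\}/n$. Hence $\sqrt n\,a$ converges in law to a centered normal variable with variance at least $2^{-M-1}q\kappa_*$. Fatou's lemma completes the proof. ∎

## Appendix B. Technical Lemmas

The first lemma bounds the loss of information about the mean.

**Lemma 1.** *Let $q>0$, and suppose that each $\Sigma_m$ has condition number at most $\kappa_m$. Put $W_q=\Sigma^{-1/2}(\mathcal T_q\Omega)^{-1}\Sigma^{-1/2}$.*

*(i) We have $W_q\preceq\{1+F(q)\}I$.*

*(ii) For each $A$ there is $Q_A\succeq0$, acting on the modes in $A$, with $\operatorname{tr}Q_A\le qd_A$ and*
$$W_q\preceq2I+2\{\kappa_{A^c}+F(q)\}\,Q_A\otimes I.$$

*Proof.* If a random vector $g$ is supported on $S$, then $(g^\top x)^2\le(g^\top\Sigma g)(x^\top\Omega_{[S]}x)$ for every $x$. Taking $x=(\mathcal T_q\Omega)^{-1}\mathbb Eg$ and applying Cauchy–Schwarz gives
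$$(\mathbb Eg)^\top(\mathcal T_q\Omega)^{-1}\mathbb Eg\le\mathbb E\,g^\top\Sigma g.\tag{14}$$

View a tensor $V$ as a $d_A\times d_{A^c}$ matrix, and let $v_t$ be the columns of $V\Sigma_{A^c}^{-1/2}$. Let $S_t$ be the observed set of slab $t$. Let $R_t=R(S_t)$ be a symmetric matrix with range in $\Sigma_A^{1/2}\mathbb R^{S_t}$, and let $\bar R$ be its mean.

The tensor $g$ with columns $\Sigma_A^{-1/2}R_tv_t$ is supported on $S$ and has mean $\Sigma^{-1/2}(\bar RV)$. Write $\|V\|_W^2=\langle V,W_qV\rangle$. Since the $R_t$ are independent, (14) gives
$$\begin{aligned}\|\bar RV\|_W^2&\le\|\bar RV\|^2+\sum_t\Sigma_{A^c,tt}\,v_t^\top(\mathbb ER^2-\bar R^2)v_t\\&\le\|\bar RV\|^2+\kappa_{A^c}\langle V,(\mathbb ER^2-\bar R^2)V\rangle.\end{aligned}\tag{15}$$

For (i), take $R_t=e^{qd_A}\mathbf 1\{\text{slab }t\text{ is complete}\}\,I$ and minimize over $A$.

For (ii), let $R_t$ be the projector onto $\Sigma_A^{1/2}\mathbb R^{S_t}$, and put $Q_A=I-\bar R$. Then $\operatorname{tr}Q_A=(1-e^{-q})d_A$ and $\mathbb ER^2-\bar R^2\preceq Q_A$. Split $V=\bar RV+Q_AV$. Apply (15) to the first part and (i) to the second:
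$$\|V\|_W^2\le2\|\bar RV\|^2+2\kappa_{A^c}\langle V,Q_AV\rangle+2\{1+F(q)\}\|Q_AV\|^2.$$
The claim follows from $\bar R^2+Q_A^2\preceq I$ and $Q_A^2\preceq Q_A$. ∎

Applying (T1) directly to the information matrices would require $N\gtrsim(1+F)\log d$ samples. The next lemma needs only the square root of the first factor, which keeps logarithms out of Theorem 1.

**Lemma 2.** *In the setting of Lemma 1, let $S_1,\dots,S_N$ be independent sets of intensity $q$, and put $\eta=\{1+F(2q)\}^{-1/2}$. Then $\sum_i\Omega_{[S_i]}\succeq\frac N4\mathcal T_{2q}\Omega$ except with probability $de^{-N\eta/8}$.*

*Proof.* Put $H=\mathcal T_q\Omega+\eta\Omega\preceq2\Omega$. The map $\mathcal T_q$ is concave and homogeneous, hence superadditive. By (3) and Lemma 1(i),
$$\mathcal T_qH\succeq\mathcal T_{2q}\Omega+\eta\mathcal T_q\Omega\succeq\eta^2\Omega+\eta\mathcal T_q\Omega=\eta H.$$
Thus $H_{[S_i]}\preceq\eta^{-1}\mathcal T_qH$. By (T1), with the stated probability,
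$$2\sum_i\Omega_{[S_i]}\succeq\sum_iH_{[S_i]}\succeq\tfrac N2\mathcal T_qH\succeq\tfrac N2\mathcal T_{2q}\Omega.\qquad∎$$

**Lemma 3.** *Let $\xi$ be a centered Gaussian tensor, and let $H_1,\dots,H_M\succeq0$. Suppose that $\operatorname{Var}\langle\xi,\bigotimes_lv_l\rangle\le\min_mv_m^\top H_mv_m$ for all unit vectors $v_l$. Then $\mathbb E\|\xi\|_{\rm inj}^2\lesssim\max_m\operatorname{tr}H_m$.*

*Proof.* Rotate each mode so that $H_m$ is diagonal, with entries $h_{m,1}\ge h_{m,2}\ge\cdots$. Give the index $i$ the level $\lfloor\log_2i\rfloor$. Let $\xi_{m,s}$ be the restriction of $\xi$ to the multi-indices whose largest level is $s$ and is first attained in mode $m$. These index sets partition the array. Each is a box with sides smaller than $2^{s+1}$.

A unit rank-one functional supported on this box has variance at most $h_{m,2^s}$. A product of $1/(2M)$-nets of the unit spheres has at most $e^{C2^s}$ elements and determines the injective norm within a factor of two. Hence $\mathbb E\|\xi_{m,s}\|_{\rm inj}^2\lesssim2^sh_{m,2^s}$.

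For fixed $m$, the boxes have disjoint mode-$m$ index sets. By Cauchy–Schwarz,
$$\Big\|\sum_s\xi_{m,s}\Big\|_{\rm inj}^2\le\sum_s\|\xi_{m,s}\|_{\rm inj}^2.$$
Finally, $\sum_s2^sh_{m,2^s}\le2\operatorname{tr}H_m$. Summing over $m$ proves the claim. ∎

The next lemma drives the lower bounds. It shows that random erasure destroys at least as much information about the mean as a specified amount of white noise.

For $H\succeq0$ put $H^{(s)}=H(I+sH)^{-1}$. Then $\Omega^{(s)}=(\Sigma+sI)^{-1}$ and $(H^{(s)})^{(s')}=H^{(s+s')}$. For $s>0$,
$$x^\top H^{(s)}x=\min_z\{(x-z)^\top H(x-z)+\|z\|^2/s\}.\tag{16}$$

**Lemma 4.** *Let $\phi(s)$ be the largest diagonal entry of $H^{(s)}$. If $\int_0^\lambda\phi(s)\,ds<q$, then $\mathcal T_qH\preceq H^{(\lambda)}\preceq I/\lambda$.*

*Proof.* Assume $H\ne0$. Let $T$ be the complement of a set of intensity $\rho$, and let $I_T$ be the coordinate projector onto $T$. For fixed $x$ and $z$, the vector $y=x-(1-e^{-\rho})^{-1}I_Tz$ is feasible in (2), and
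$$\mathbb E\,y^\top Hy=(x-z)^\top H(x-z)+\frac1{e^\rho-1}\sum_jH_{jj}z_j^2.$$
By (16), $\mathcal T_\rho H\preceq H^{(s)}$ whenever $\rho\ge s\phi(0)$.

Now take $s=\lambda/K$ and $\rho_j=s\phi(js)$ for $0\le j<K$. The same argument gives $\mathcal T_{\rho_j}H^{(js)}\preceq H^{((j+1)s)}$. Since $\phi$ is continuous, $\sum_j\rho_j\le q$ for large $K$. By monotonicity and (3),
$$\mathcal T_qH\preceq\mathcal T_{\rho_{K-1}}\cdots\mathcal T_{\rho_0}H\preceq H^{(\lambda)}.\qquad∎$$

**Lemma 5 (Least favorable covariances).** *Fix $m$. For $l\ne m$, let $\Pi_l$ be the projector onto constant vectors. There are a projector $\Pi_m$ of rank $k\ge2$ and a number $\lambda>0$ such that the factors $\Sigma_l=\Pi_l+\kappa_l(I-\Pi_l)$, $l\in[M]$, satisfy $\mathcal T_q\Omega\preceq I/\lambda$. They can be chosen as follows.*

*(a) In general, $\lambda=F(q_1)$ and $k\lambda\gtrsim\Gamma_m(q_1)/L$, where $q_1=2^{-M-3}q$.*

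*(b) If $q\min_ld_l\ge C\log(d\kappa_*)$ with $C$ large, then $\lambda\asymp q\kappa_*$ and $k\asymp qd_m$.*

*Proof of (a).* Write $F=F(q_1)$ and $\Gamma=\Gamma_m(q_1)$. Note that $F\le\kappa_*\le e^L-1$. Let $k$ be $\lfloor\Gamma/(2LF)\rfloor$, clipped to $[2,d_m]$.

If $A$ attains $F$, then $q_1d_A\kappa_{A^c}\le F$ and $q_1d_A\le L$. Using the set $A\cup\{m\}$ in $\Gamma$ gives $\Gamma\le2d_mLF$. It follows that $kF\ge\Gamma/(4L)$.

Put $k_A=k$ if $m\in A$, and $k_A=1$ otherwise. We claim that
$$\kappa_{A^c}(e^{2q_1d_A/k_A}-1)\ge F\quad\text{for every }A.\tag{17}$$
If $k_A\le2$, this follows from the definition of $F$. Otherwise $q_1d_A(\kappa_{A^c}+F)\ge\Gamma\ge2kLF$. Then $\kappa_{A^c}q_1d_A/k\ge F$ or $q_1d_A/k\ge L$, and either inequality implies (17).

Partition $[d_m]$ into $k$ blocks of size at least $d_m/(2k)$. Let $\Pi_m$ project onto the vectors that are constant on each block. The projectors $\bigotimes_{l\in A}\Pi_l\otimes\bigotimes_{l\notin A}(I-\Pi_l)$ sum to the identity. The one indexed by $A$ has diagonal entries at most $2k_A/d_A$, and $\Sigma$ equals $\kappa_{A^c}$ on its range. For $H=\Omega$, (17) therefore gives
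$$\int_0^F\phi\le\sum_A\frac{2k_A}{d_A}\log\Big(1+\frac F{\kappa_{A^c}}\Big)\le2^{M+2}q_1<q.$$
Lemma 4 completes the proof of (a).

*Proof of (b).* We replace the blocks by a subspace in general position. Put $k=\lfloor qd_m/128\rfloor$, and let $G$ be a $d_m\times k$ standard Gaussian matrix. Let $T\subseteq[d_m]$ be the complement of an independent set of intensity $q/2$.

We have $\mathbb E|T|\ge qd_m/4$, so $|T|\ge qd_m/8\ge16k$ except with probability $e^{-cqd_m}$. By (T2), $G^\top I_TG\succeq(qd_m/32)I$ except with probability $Ce^{-cqd_m}$. Also, with probability at least $3/4$, all rows of $G$ have squared norm at most $qd_m$ and $\frac14d_mI\preceq G^\top G\preceq\frac94d_mI$.

By Markov's inequality we can fix $G$ such that $U=G(G^\top G)^{-1/2}$ has rows of squared norm at most $4q$, and
$$\mathbb P_T\{U^\top I_TU\not\succeq(q/72)I\}\le Ce^{-cqd_m}.\tag{18}$$
Set $\Pi_m=UU^\top$.

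Write the mask of the tensor as $S'\cap S''$, with independent sets of intensity $q/2$. Let $T_t$ be the part of the mode-$m$ fiber $t$ that lies outside $S'$. By (18), all fibers satisfy $U^\top I_{T_t}U\succeq(q/72)I$, except with probability $Cde^{-cqd_m}\le1/\kappa_*$.

Condition on such an $S'$. Let $\Xi$ act on fiber $t$ by
$$\Xi_t=I-I_{T_t}U(U^\top I_{T_t}U)^{-1}U^\top.$$
This map changes only coordinates in $T_t$, so (2) gives $\Omega_{[S']}\preceq H:=\Xi^\top\Omega\,\Xi$. Moreover, $\Xi_t$ maps into $\ker U^\top$ and fixes that space pointwise. The row bound gives $\|(I-\Xi_t)e_j\|^2\le288$, so $\|\Xi_te_j\|\le18$.

To bound the diagonal of $H^{(s)}$, apply (16) with $x=e_j\otimes e_t$ and $z=g\otimes z'$, where $g=\Xi_te_j$. Then $\Xi(x-z)=g\otimes(e_t-z')$ and $\Sigma_mg=\kappa_mg$. Minimizing over $z'$ gives
$$x^\top H^{(s)}x\le\|g\|^2\big[(\kappa_m\Sigma_{-m}+sI)^{-1}\big]_{tt}\le18^2\sum_{A\not\ni m}\frac1{d_A(\kappa_{A^c}+s)}.$$
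Take $\lambda'=c'q\kappa_*$ with $c'$ small. Separating the term $A=\emptyset$, we get
$$\int_0^{\lambda'}\phi\le18^2\Big(c'q+\frac{2^M\log(1+\kappa_*)}{\min_ld_l}\Big)<\frac q2.$$
Lemma 4 now gives $\mathbb E_{S''}\Omega_{[S'\cap S'']}\preceq\mathcal T_{q/2}H\preceq I/\lambda'$. For the exceptional sets $S'$ we use $\Omega\preceq I$. Altogether,
$$\mathcal T_q\Omega\preceq(1/\lambda'+1/\kappa_*)I\preceq2I/\lambda',$$
and we take $\lambda=\lambda'/2$. ∎

The last lemma is a form of Assouad's lemma for the excess risk.

**Lemma 6.** *Let $v_0,\dots,v_K$ be orthonormal, and let $h$ range over the vectors in $\operatorname{span}(v_1,\dots,v_K)$ with $\|h\|\le1/2$. Suppose that the two equally likely test laws are, for all $h$, either*

*(a) $\mathcal N(\pm(v_0+h)/2,\ I)$, or*

*(b) $\mathcal N(\pm v_0/2,\ I-v_0h^\top-hv_0^\top)$.*

*Suppose also that the training laws satisfy $\mathrm{KL}(\mathbb P_h,\mathbb P_{h'})\le\|h-h'\|^2/s_j$ whenever $h-h'$ is a multiple of $v_j$. Then the minimax excess risk is at least $c\,(1\wedge\sum_js_j)$.*

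*Proof.* Let $f_{1,h}$ and $f_{2,h}$ be the class densities. Since
$$(I-v_0h^\top-hv_0^\top)(v_0+h)=(1-\|h\|^2)v_0,$$
in both cases $\log(f_{2,h}/f_{1,h})(z)=c_h\langle v_0+h,z\rangle$ with $1\le c_h\le4/3$. The excess risk of a rule $\delta$ is half the integral of $|f_{2,h}-f_{1,h}|$ over the set where $\delta$ differs from the Bayes rule.

Fix $h\ne h'$ and put $E=\operatorname{span}(h,h')$. Under all four laws, the component of $z$ orthogonal to $v_0$ and $E$ is standard normal and independent of the rest. Condition on it, and write $z_0=\langle v_0,z\rangle$.

Consider the region where $\|z_E\|\le1$ and $z_0$ lies between $-\langle h,z\rangle$ and $-\langle h',z\rangle$. The two Bayes rules disagree there. The conditional densities are bounded below by a constant there, since the remaining dimension is at most three. Using $|x-y|\ge\min(x,y)|\log(x/y)|$, we obtain for every $\delta$
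$$\mathcal E_h(\delta)+\mathcal E_{h'}(\delta)\ge c\int_{\text{region}}\min\{|z_0+\langle h,z\rangle|,\,|z_0+\langle h',z\rangle|\}\,dz_0\,dz_E\ge c'\|h-h'\|^2.\tag{19}$$
The last step holds because the integral over $z_0$ equals $\langle h-h',z\rangle^2/4$.

Restrict to the cube $h=\sum_j\pm\epsilon_jv_j$, where $\epsilon_j^2=s_j/\{16\max(1,\sum_ls_l)\}$. Neighboring vertices have divergence at most $1/4$, and hence total variation distance less than $1/2$.

Given a classifier, let $\hat h$ be a vertex at which its excess risk is smallest. By (19), $\mathcal E_h\gtrsim\|\hat h-h\|^2$. Under the uniform prior on the cube, each sign of $\hat h$ is wrong with probability at least $1/4$. Therefore
$$\mathbb E\|\hat h-h\|^2\ge\sum_j\epsilon_j^2=\tfrac1{16}\Big(1\wedge\sum_js_j\Big).\qquad∎$$
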